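# The Small-Gap Cost-Delay Tradeoff of Flow Networks with Strongly Convex Link Costs, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** By learning its Lagrange multipliers, a network can operate within $\mu$ of its minimal cost with a backlog of roughly $1/\sqrt\mu$. The coefficient in this law carries all the dependence on the network. This paper determines it up to universal constants, for single-commodity networks with bounded i.i.d. states, strongly convex link-separable costs, and a positive nondegenerate dual optimum. The coefficient is governed by the value $\kappa$ of a convex program built from the traffic covariance and the square root of a weighted Laplacian. For each fixed network, as $\mu\to0$, the least total backlog of a causal policy lies asymptotically between $\kappa/(11\sqrt\mu)$ and $70\kappa/\sqrt\mu$. Knowing the entire future helps by at most a universal factor. The optimal order is attained by a centralized learn-and-adapt scheme that is given constant-factor bounds on the covariance and the Laplacian.

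## I. Introduction

Cloud, transportation and power networks can absorb a random surge in two ways. They can hold it in a buffer, which causes delay, or move it elsewhere, which costs money. Sizing a large system requires knowing how the topology and the correlations of the traffic set the exchange rate between the two.

Queue-based control originates in [2]. Its stochastic dual gradient (SDG) form attains cost gap $O(\mu)$ with backlog $O(1/\mu)$ [3]. For strictly convex transmission costs, a backlog of order $1/\sqrt\mu$ is necessary, and is attainable up to a logarithm [4], [5]. Offsetting the queues by known or learned multipliers was proposed in [6], [7]. Building on this, Chen, Ling and Giannakis [1] introduced learn-and-adapt SDG (LA-SDG) for networks described by a node-incidence matrix, with a backlog guarantee of $O(\log^2(\mu)/\sqrt\mu)$. These results concern the order in $\mu$, and do not give the optimal dependence on the network.

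That dependence has been studied in special geometries. Kanoria, Montanari, Tse and Zhang [8] control storage networks through a linear-quadratic (LQ) surrogate. They show near-optimality on one- and two-dimensional grids, with logarithmic losses and partly under a conjecture. For dynamic matching on a line, Kanoria [9] obtained bounds within a logarithmic factor, with a lower bound that treats time as the second dimension of the matching problem in [11]. He recently analyzed a near-clairvoyant policy on the line through a logarithmic potential [10]. Size-independent guarantees are also known for other tasks, namely confining a walk to a cube by discarding steps [12] and network speed scaling [13]. The models and limits in [8]–[13] differ from ours, and our results do not imply theirs.

This leaves a question about the model of [1]: *Which quantity, computable from the graph and the traffic statistics, determines how much delay a network needs?* The LQ surrogate suggests a candidate, but it could err in either direction. It controls variances, whereas queues must avoid a hard wall at zero. It also charges squared backlog, whereas delay is proportional to mean backlog. We show that on flow networks both discrepancies cost only universal factors.

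The contributions, under Assumptions 1–3 and in the limit $\mu\to0$ for a fixed network, are as follows.

- **c1)** A convex program with one variable per node gives the optimal coefficient of $1/\sqrt\mu$, up to constants independent of size, topology, costs and correlations. Its solution also prescribes how to divide buffer space among the nodes.
- **c2)** This order is attained by keeping the learning step of LA-SDG and replacing its adaptation term. No logarithm of $\mu$ or of the network size is lost.
- **c3)** The lower bound extends, with a smaller universal constant, to policies that know all future states.

Several tools are borrowed. The sweeping operation below is a two-sided form of partial balayage [14], known on graphs as the divisible sandpile [15]. As we recall, Ouyang, Spector and Stockdale used a fractional obstacle problem to obtain dimension-free bounds for Riesz transforms. Logarithmic barriers for state constraints are classical [16], and Appendix B adapts the usual proof of the Hardy–Littlewood maximal inequality.

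*Notation.* $\|\cdot\|$ is the Euclidean norm, $\mathrm{Id}$ the identity, and $\preceq$ the semidefinite order. Scalar functions, including $[a]^+=\max\{a,0\}$, act entry-wise on vectors. For weights $w$, write $w(S)=\sum_{i\in S}w_i$ and $w_{\min}=\min_iw_i$.

## II. Network Resource Allocation

### A. Model and benchmarks

Consider a directed graph with queues at nodes $1,\dots,I$ and an outside node $0$. The incidence matrix $A$ has $A_{ie}=1$ if link $e$ enters node $i\ge1$, has $A_{ie}=-1$ if it leaves $i$, and is zero otherwise. The state $s_t$ specifies the arrivals $c_t$ and the cost $\Psi_t$. An allocation $x_t\in\mathcal X=\{x:0\le x\le\bar x\}$ produces

$$q_{t+1}=[q_t+v_t]^+=q_t+v_t+u_t,\qquad v_t=Ax_t+c_t,\qquad q_1=0, \tag{1}$$

where $u_t\ge0$ is the unused service. The cost and backlog of a policy are

$$\bar\Psi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\Psi_t(x_t),\qquad \bar Q=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\mathbf 1^\top q_t .$$

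A *causal* policy chooses $x_t$ from $s_1,\dots,s_t$. A *clairvoyant* policy may use the whole state sequence. Both may randomize and may know the distribution.

### B. The dual function

For $\lambda\in\mathbb R^I$, define

$$\mathcal D_t(\lambda)=\min_{x\in\mathcal X}\ \Psi_t(x)+\lambda^\top(Ax+c_t),\qquad \mathcal D=\mathbb E\,\mathcal D_t,$$

and let $x_t(\lambda)$ be the minimizer.

**Assumption 1.** The states are i.i.d., and $\|Ax+c_t\|\le M$ and $|\Psi_t(x)|\le M$ on $\mathcal X$.

**Assumption 2.** $\Psi_t(x)=\sum_e\Psi_t^e(x^e)$, where each $\Psi^e_t$ is continuous and $\sigma$-strongly convex.

It follows that $\nabla\mathcal D_t(\lambda)=Ax_t(\lambda)+c_t$ is bounded by $M$ and is Lipschitz, uniformly in the state.

**Assumption 3.** There is $\lambda^*>0$ with $\nabla\mathcal D(\lambda^*)=0$. The gradient is differentiable at $\lambda^*$, and $H:=-\nabla^2\mathcal D(\lambda^*)\succ0$.

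Link separability holds in the load-balancing problem of [1], although the general model there only separates over nodes. The condition $H\succ0$ is the local quadratic growth property used in [1], which is an assumption here. If the mean flow on each link has a derivative $h_e$ with respect to its price drop, then $H=A\,\mathrm{diag}(h_e)A^\top$.

Put $\Psi^*=\mathcal D(\lambda^*)$. The traffic imbalance at the optimal prices, and its covariance, are

$$\xi_t=Ax_t(\lambda^*)+c_t,\qquad \Sigma=\mathbb E\,\xi_t\xi_t^\top .$$

The $\xi_t$ are i.i.d. with mean zero.

Queue increments are bounded by $M$, so $\sum_{t\le T+1}\|q_t\|\ge\|q_{T+1}\|^2/(2M)$. Also, $\Psi_t(x_t)\ge\mathcal D_t(\lambda^*)-\lambda^{*\top}(q_{t+1}-q_t)$. Hence every policy with $\bar Q<\infty$ satisfies

$$\mathbb E\|q_{T+1}\|^2=O(T),\qquad \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\Psi_t(x_t)\ge\Psi^*. \tag{2}$$

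Let $Q_{\rm on}(\mu)$ and $Q_{\rm off}(\mu)$ be the infima of $\bar Q$ subject to $\bar\Psi\le\Psi^*+\mu$, over causal and clairvoyant policies respectively.

## III. The Delay Coefficient of a Network

This section defines the coefficient and develops the two estimates used in all the bounds.

### A. A convex program

For $w>0$ and $W=\mathrm{diag}(w)$, let

$$K(w,H)=W^{1/2}\big(W^{-1/2}HW^{-1/2}\big)^{1/2}W^{1/2}.$$

This is the positive definite solution of $KW^{-1}K=H$. The *delay coefficient* is

$$\boxed{\ \kappa=\kappa(H,\Sigma):=\inf_{w>0,\ \mathbf 1^\top w=1}\ \mathrm{tr}\big(\Sigma\,K(w,H)^{-1}\big).\ } \tag{3}$$

The matrix $K$ is the geometric mean of $W$ and $H$, which is concave and monotone in the semidefinite order [17]. Thus (3) is a convex program. Its value increases with $\Sigma$, decreases with $H$, and obeys $\kappa(aH,b\Sigma)=ba^{-1/2}\kappa(H,\Sigma)$.

Call a matrix a *grounded Laplacian* if it is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. Such a matrix has an entry-wise nonnegative inverse.

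**Lemma 1.** *Under Assumptions 1–3, $H$ is a grounded Laplacian. If $\hat H$ is any grounded Laplacian, so is $K(w,\hat H)$.*

*Proof.* See Appendix A.

To allow for inexact statistics, call $(\hat H,\hat\Sigma)$ a *design pair* if $\hat H\preceq H$ is a grounded Laplacian, $\hat\Sigma\succeq\Sigma$, and $\hat\Sigma\succ0$. Fix such a pair and write $\hat\kappa=\kappa(\hat H,\hat\Sigma)$.

**Lemma 2.** *The infimum defining $\hat\kappa$ is attained at some $w>0$. Let $K=K(w,\hat H)$, and let $G_S$ be the inverse of the principal submatrix $K_{SS}$, padded with zeros. For every set of nodes $S$,*

$$\mathrm{tr}(\Sigma G_S)\le2\hat\kappa\,w(S). \tag{4}$$

*Proof.* See Appendix A.

The left side of (4) measures the effort needed to counter the noise while the queues in $S$ are at a wall. At the optimal weights, this effort is bounded in proportion to the buffer share of $S$, whatever the correlations. From now on, $w$ and $K$ are those of Lemma 2.

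### B. Sweeping and its potentials

For $z\in\mathbb R^I$ and $r>0$, let

$$U_r(z)=\min\Big\{\tfrac12(z-y)^\top K^{-1}(z-y):\ |y_i|\le rw_i\ \ \forall i\Big\}. \tag{5}$$

Denote the minimizer by $y^r$ and the gradient by $\psi^r=K^{-1}(z-y^r)$. The map $z\mapsto y^r$ sweeps the excess of each node onto other nodes or out of the network. Write $f=W^{-1}z$ for the relative loads.

Given a convex, increasing $C^1$ function $\varphi:[0,\bar r)\to[1,\infty)$, define for $\|f\|_\infty<\bar r$

$$\Phi(z)=\int_0^{\bar r}U_r(z)\,d\varphi^3(r),\qquad \nabla\Phi(z)=\int_0^{\bar r}\psi^r\,d\varphi^3(r). \tag{6}$$

Both integrands vanish for $r\ge\|f\|_\infty$.

**Lemma 3.** *Let $\delta>0$ and $\|f\|_\infty+\delta<\bar r$.*

*(a) For every odd nondecreasing function $\chi$ on $(-\bar r,\bar r)$,*

$$\nabla\Phi(z)^\top K\chi(f)\ge\sum_iw_i\int_0^{|f_i|}(|f_i|-r)\big(\chi(|f_i|)-\chi(r)\big)\,d\varphi^3(r).$$

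*(b) There is a matrix $B=B(z,\delta)$, with $0\preceq B\preceq\varphi^3(\|f\|_\infty+\delta)K^{-1}$, such that*

$$\Phi(z+\Delta)\le\Phi(z)+\nabla\Phi(z)^\top\Delta+\tfrac12\Delta^\top B\Delta\quad\text{whenever }\|\Delta\|_1\le\delta w_{\min},$$

$$\tfrac12\mathrm{tr}(\Sigma B)\le\tfrac{27}8\,\hat\kappa\sum_iw_i\,\varphi^3(|f_i|+\delta).$$

*Proof.* See Appendix B.

Although $\Phi$ couples all the queues, its restoring force and its curvature are bounded by weighted averages of scalar functions. Each drift calculation therefore reduces to an inequality in one variable.

## IV. Learn-and-Sweep SDG

### A. The effective multiplier

LA-SDG allocates resources at a price equal to a learned multiplier plus an affine function of the queues. Learn-and-sweep SDG (LS-SDG) replaces the affine function by the gradient of a potential. Set

$$\ell=32\hat\kappa/\sqrt\mu,\qquad z=q/\ell-1.1\,w,\qquad f=W^{-1}z .$$

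The main potential is $V_1(q)=27\hat\kappa\,\Phi(z)$ with $\varphi(r)=(1-r)^{-2/3}$. It is set to $+\infty$ when $\|f\|_\infty\ge1$. Its gradient is

$$\nabla V_1(q)=\frac{54\hat\kappa}{\ell}\int_0^1\frac{K^{-1}(z-y^r)}{(1-r)^3}\,dr .$$

A separable safeguard handles extreme queues. Let $\beta$ be the odd function with

$$\beta(0)=0,\qquad \beta'=\min\{\tfrac32(1+\beta^2),\ \ell^{3/2}\}.$$

Thus $\beta(s)=\tan(3s/2)$ until the slope reaches $\ell^{3/2}$, which happens before $s=\pi/3<1.05$. Afterwards $\beta$ is affine. With $h$ the least eigenvalue of $\hat H$, set

$$V_2(q)=C_1+N\sum_iw_i\int_0^{f_i}\beta(s)\,ds,\qquad N=\frac{40M^2}{hw_{\min}},\qquad C_1=\max_{\|f\|_\infty\le1/2}V_1 .$$

Neither $N$ nor $C_1$ depends on $\mu$.

> **Algorithm 1: LS-SDG.** Initialize $\hat\lambda_1=0$. For $t=1,2,\dots$:
>
> 1. **Adapt.** If $V_1(q_t)\le V_2(q_t)$, set $p_t=\nabla V_1(q_t)$ (mode 1). Otherwise set $p_t=\nabla V_2(q_t)$ (mode 2).
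> 2. **Allocate.** Observe $s_t$ and apply $x_t(\hat\lambda_t+p_t)$.
> 3. **Learn,** as in [1]: $\hat\lambda_{t+1}=[\hat\lambda_t+t^{-1/2}\nabla\mathcal D_t(\hat\lambda_t)]^+$.

### B. Information and complexity

**Remark 1.** The algorithm learns $\lambda^*$, but it is given $M$ and the design pair. The accuracy required of this pair does not depend on $\mu$. For example, $\hat H\succeq H/2$ and $\hat\Sigma\preceq2\Sigma$ give $\hat\kappa\le2\sqrt2\,\kappa$.

**Remark 2.** Unlike LA-SDG, the scheme is centralized. Each slot requires the solution path, in $r$, of the box-constrained quadratic program (5).

## V. Optimality and Stability

The first result bounds the cost and the queues of LS-SDG.

**Theorem 1.** *Under Assumptions 1–3, for any design pair and all sufficiently small $\mu$, LS-SDG satisfies*

$$\bar\Psi\le\Psi^*+\mu,\qquad \bar Q\le70\,\hat\kappa/\sqrt\mu .$$

*The long-run expected fraction of slots in which some queue $i$ exceeds $70\hat\kappa w_i/\sqrt\mu$ is $o(\mu)$.*

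*Proof.* See Appendix C.

The last assertion identifies $w$ as a buffer placement. The next result shows that no choice of policy improves the order.

**Theorem 2.** *Under Assumptions 1–3,*

$$\liminf_{\mu\to0}\sqrt\mu\,Q_{\rm on}(\mu)\ge\frac\kappa{11},\qquad \liminf_{\mu\to0}\sqrt\mu\,Q_{\rm off}(\mu)\ge\frac{\kappa}{2500}.$$

*Proof.* See Appendices D and E.

The design pairs $(H,\Sigma+\epsilon\,\mathrm{Id})$ have $\hat\kappa\downarrow\kappa$ as $\epsilon\downarrow0$, because the two infima commute. Combining the theorems gives the main result.

**Theorem 3.** *For every network satisfying Assumptions 1–3, all limit points of $\sqrt\mu\,Q_{\rm on}(\mu)$ as $\mu\to0$ lie in $[\kappa/11,\,70\kappa]$. Those of $\sqrt\mu\,Q_{\rm off}(\mu)$ lie in $[\kappa/2500,\,70\kappa]$.*

The numerical constants are universal and have not been optimized. How small $\mu$ must be does depend on the network and on the distribution.

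## VI. Worked Examples

*Isolated nodes.* If $H$ is diagonal, (3) gives

$$\kappa=\Big(\sum_i\big(\Sigma_{ii}/\sqrt{H_{ii}}\big)^{2/3}\Big)^{3/2}.$$

Uniform weights can overestimate this by a factor $\sqrt I$, so the optimization over $w$ cannot be omitted.

*Cooperating data centers.* Place identical data centers on a vertex-transitive graph with Laplacian $L$. Their arrivals are independent and bounded, with mean $1$ and variance $\nu$. Each center serves at cost $x^2/(2\alpha)$ with capacity $2$. Each edge carries two opposite links of cost $x^2/2$ and capacity $1$.

Then $\lambda^*=\mathbf 1/\alpha$, $H=\alpha\,\mathrm{Id}+L$ and $\Sigma=\nu\,\mathrm{Id}$. By convexity and symmetry, uniform weights are optimal. As the gap per node $\bar\mu=\mu/I$ tends to zero, the optimal backlog per node is, within universal factors,

$$\frac{\nu\,\theta}{\sqrt{\bar\mu}},\qquad \theta=\frac1I\,\mathrm{tr}\,(\alpha\,\mathrm{Id}+L)^{-1/2}.$$

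For $I^{-2}\le\alpha\le1/2$, summing over Fourier modes gives the following orders.

| Topology | Order of $\theta$ |
|---|---|
| No links | $\alpha^{-1/2}$ |
| Ring | $\log(1/\alpha)$ |
| Square two-dimensional torus | $1$ |

The logarithm on the ring persists even with full foresight.

*Noise on the links.* Suppose $\Sigma\preceq\nu H$. This holds if arrivals are deterministic and the optimal link flows are independent with variances at most $\nu h_e$. Uniform weights give $\kappa\le\nu\sqrt I\,\mathrm{tr}H^{1/2}$. The coefficient per node is then at most $\nu\max_i\sqrt{H_{ii}}$, regardless of the large-scale geometry.

## VII. Concluding Remarks

Under Assumptions 1–3, one convex program determines the small-gap delay of a flow network up to universal factors, with or without foresight. The graph enters the proof through a single fact: a weighted square root of a grounded Laplacian is again a grounded Laplacian. Bounds that are uniform in $\mu$ and the network jointly, and costs that couple links or commodities, are not treated here.

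## Appendix

In Appendices C–E, asymptotic notation refers to $\ell\to\infty$ unless it involves $T$. Such bounds in $\ell$ may depend on the network, the distribution and the design pair. They are uniform in the time, the queues and the policy.

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The flow on link $(i,j)$ is a nondecreasing function of $\lambda^i-\lambda^j$, where $\lambda^0=0$. Thus $\partial_i\mathcal D$ is nondecreasing in $\lambda^j$ for $j\ne i$, which gives $H_{ij}\le0$. Raising all prices equally affects only the links at node $0$, and cannot increase $\partial_i\mathcal D$. Hence $H\mathbf 1\ge0$.

The identity $\sqrt a=\pi^{-1}\int_0^\infty a(a+\tau)^{-1}\tau^{-1/2}d\tau$ gives

$$K(w,\hat H)=\frac1\pi\int_0^\infty W(\hat H+\tau W)^{-1}\hat H\,\frac{d\tau}{\sqrt\tau}.$$

The inverse here is entry-wise nonnegative, so the integrand has nonnegative row sums. The integrand also equals $W-\tau W(\hat H+\tau W)^{-1}W$, whose off-diagonal entries are nonpositive. ∎

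**Proof of Lemma 2.** From $KW^{-1}K=\hat H$ we get $K_{ii}^2\le w_i\hat H_{ii}$. Therefore $(K^{-1})_{ii}\ge(w_i\hat H_{ii})^{-1/2}$. Since $\hat\Sigma\succ0$, the objective diverges at the boundary of the simplex, and an interior minimizer exists.

Let $R$ solve

$$KRW+WRK=\hat\Sigma .$$

This is a Lyapunov equation for $W^{1/2}RW^{1/2}$ with positive definite coefficient $W^{-1/2}KW^{-1/2}$. Hence $R$ exists and $R\succeq0$.

Put $P=K^{-1}$, so that $P\hat HP=W^{-1}$. Differentiating in a direction $\dot w$ gives $W\dot PK+K\dot PW=-\dot W$. Consequently,

$$\mathrm{tr}(\hat\Sigma\dot P)=-\sum_iR_{ii}\dot w_i .$$

At the minimizer, all $R_{ii}$ are therefore equal. Since $\hat\kappa=\mathrm{tr}(\hat\Sigma K^{-1})=2\sum_iw_iR_{ii}$, they equal $\hat\kappa/2$. Positive semidefiniteness then gives $|R_{ij}|\le\hat\kappa/2$ for all $i,j$.

Let $P_S=\mathrm{Id}-G_SK$. Its columns in $S$ vanish, and its rows outside $S$ are those of the identity. The remaining block is $-K_{SS}^{-1}K_{SS^c}\ge0$. Moreover, $P_S\mathbf 1=\mathbf 1-G_SK\mathbf 1\le\mathbf 1$. Thus

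$$P_S\text{ is substochastic, and its columns in }S\text{ vanish.} \tag{7}$$

The rows of $G_SK$ therefore have $\ell_1$ norm at most $2$, and they vanish outside $S$. It follows that

$$\mathrm{tr}(\Sigma G_S)\le\mathrm{tr}(\hat\Sigma G_S)=2\sum_{i\in S}w_i(G_SKR)_{ii}\le2\hat\kappa\,w(S).\qquad∎$$

### B. Proof of Lemma 3

Fix $r$, and write $g=W^{-1}y^r$ and $\psi=\psi^r$. The optimality conditions of (5) say that $\psi_i>0$ implies $g_i=r$, and $\psi_i<0$ implies $g_i=-r$. Hence $\psi_i>\psi_j$ implies $g_i\ge g_j$. For odd nondecreasing $\chi$, Lemma 1 now yields

$$\begin{aligned}\sum_iw_i(f_i-g_i)\chi(g_i)=\psi^\top K\chi(g)&=\sum_{i<j}(-K_{ij})(\psi_i-\psi_j)\big(\chi(g_i)-\chi(g_j)\big)\\&\quad+\sum_i(K\mathbf 1)_i\,\psi_i\chi(g_i)\ \ge0 .\end{aligned} \tag{8}$$

**Proof of (a).** By (8) and $|g_i|\le r$,

$$\psi^\top K\chi(f)\ge\sum_iw_i(f_i-g_i)\big(\chi(f_i)-\chi(g_i)\big)\ge\sum_iw_i[|f_i|-r]^+\big(\chi(|f_i|)-\chi(r)\big).$$

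Integrating in $r$ proves (a).

**Proof of (b).** Let $S=S_r=\{i:|g_i|\ge r-\delta\}$, which contains the support of $\psi$. By (7), the vector $P_S^\top\Delta$ vanishes on $S$ and has $\ell_1$ norm at most $\delta w_{\min}$. So $y^r+P_S^\top\Delta$ is feasible in (5), and its residual at $z+\Delta$ is $z-y^r+KG_S\Delta$. Since $G_SK\psi=\psi$ and $G_SKG_S=G_S$,

$$U_r(z+\Delta)\le U_r(z)+\psi^\top\Delta+\tfrac12\Delta^\top G_{S_r}\Delta . \tag{9}$$

Take $B=\int G_{S_r}\,d\varphi^3(r)$. The matrix $K^{1/2}G_SK^{1/2}$ is an orthogonal projection, and $S_r$ is empty for $r>\|f\|_\infty+\delta$. This gives the semidefinite bounds on $B$.

For $r>\delta$, apply (8) with $\chi(s)=\mathrm{sign}(s)\,\mathbb 1\{|s|\ge r-\delta\}$ to obtain

$$\sum_{i\in S_r}w_i|f_i|\ge(r-\delta)\,w(S_r). \tag{10}$$

For $r\le\delta$, (10) is trivial.

Let $Y_i=\varphi(|f_i|+\delta)$ and $\tau=\varphi(r)$. Jensen's inequality and (10) give $\sum_{i\in S_r}w_iY_i\ge\tau w(S_r)$. Hence $w(S_r)\le(3/\tau)\sum_iw_i[Y_i-2\tau/3]^+$, and

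$$\int w(S_r)\,d\varphi^3(r)\le\sum_iw_i\int_0^\infty9\tau\,[Y_i-2\tau/3]^+d\tau=\frac{27}8\sum_iw_iY_i^3 .$$

Combining this with (4) proves the trace bound. ∎

### C. Proof of Theorem 1

**Learning.** By Assumption 3 and concavity, there is $\epsilon_0>0$ such that

$$\Psi^*-\mathcal D(\lambda^*+p)\ge\Gamma(p):=\tfrac h4\|p\|\min\{\|p\|,\epsilon_0\}\quad\text{for all }p .$$

Note that

$$\|p\|\le\epsilon+4\Gamma(p)/(h\epsilon)\quad\text{for }0<\epsilon\le\epsilon_0. \tag{11}$$

Let $e_t=\|\hat\lambda_t-\lambda^*\|$. Nonexpansiveness of the projection gives

$$\mathbb Ee_{t+1}^2\le\mathbb Ee_t^2-2t^{-1/2}\,\mathbb E\Gamma(\hat\lambda_t-\lambda^*)+M^2/t .$$

The time average of $\mathbb E\Gamma(\hat\lambda_t-\lambda^*)$ is therefore $O(\log T/\sqrt T)$. By (11), the time average of $\mathbb Ee_t$ tends to zero.

**One-step inequality.** Define $Z(q)=\lambda^{*\top}q+\min\{V_1(q),V_2(q)\}\ge0$. If mode $j$ is used at time $t$, put

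$$\rho_t=V_j(q_{t+1})-V_j(q_t)-p_t^\top(q_{t+1}-q_t).$$

Then $Z(q_{t+1})-Z(q_t)\le(\lambda^*+p_t)^\top(v_t+u_t)+\rho_t$.

Whenever $|f_i|>1.05$, mode 2 is used, $p_t^i$ has the sign of $f_i$, and

$$|p_t^i|\ge N\ell^{1/2}(|f_i|-1.05). \tag{12}$$

If $u_t^i>0$, then $q_t^i<M$, so $f_i<-1.09$ for large $\ell$. By (12), $(\lambda^*+p_t)^\top u_t\le0$ for large $\ell$.

The allocation rule and the bound on $\nabla\mathcal D_t$ give

$$\Psi_t(x_t)+(\lambda^*+p_t)^\top v_t\le\mathcal D_t(\lambda^*+p_t)+2Me_t .$$

Writing $\mathbb E_t$ for expectation given $s_1,\dots,s_{t-1}$, we obtain

$$\mathbb E_t[\Psi_t(x_t)+Z(q_{t+1})-Z(q_t)]\le\mathcal D(\lambda^*+p_t)+\mathbb E_t\rho_t+2Me_t . \tag{13}$$

**Mode 1.** On $\|f\|_\infty\le1$ we have $V_2\le C_1+15N$, because $\tan(3/2)<15$. On the other hand, $U_r\ge c\,([\|f\|_\infty-r]^+)^2$ for some $c>0$, so $V_1\to\infty$ as $\|f\|_\infty\uparrow1$. Thus mode 1 is used only on a compact subset of $\{\|f\|_\infty<1\}$ that does not depend on $\ell$.

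On this set, for large $\ell$, we have $u_t=0$, $p_t=O(1/\ell)$ and $\|v_t-\xi_t\|=O(1/\ell+e_t)$. Let $\chi(s)=s/(1-|s|)$ and $a_i=\chi(|f_i|)$, so that $\varphi^3(|f_i|)=(1+a_i)^2$. Lemma 3(b) with $\delta=\sqrt IM/(\ell w_{\min})$ gives

$$\ell^2\,\mathbb E_t\rho_t\le\tfrac{729}8\hat\kappa^2\sum_iw_i(1+a_i)^2+O(1/\ell+e_t).$$

For $s=|f_i|$, the integral in Lemma 3(a) equals

$$\frac2{1-s}\int_0^s\frac{(s-r)^2}{(1-r)^4}\,dr=\frac{2s^3}{3(1-s)^2}\ge\frac23(a_i^2-a_i).$$

Using $H\succeq\hat H=KW^{-1}K$ and completing a square,

$$\nabla\Phi^\top H\nabla\Phi\ge\tfrac43\nabla\Phi^\top K\chi(f)-\tfrac49\sum_iw_ia_i^2\ge\tfrac49\sum_iw_i(a_i^2-2a_i).$$

Now $p_t=27\hat\kappa\nabla\Phi/\ell$ and $\mathcal D(\lambda^*+p_t)=\Psi^*-\frac12p_t^\top Hp_t+o(\ell^{-2})$. So the right side of (13) is at most

$$\Psi^*+\frac{\hat\kappa^2}{\ell^2}\sum_iw_i\Big[\tfrac{729}8(1+a_i)^2-162(a_i^2-2a_i)\Big]+o(\ell^{-2})+O(e_t).$$

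The bracket is a concave quadratic whose maximum is below $996$. Since $\mu=1024\hat\kappa^2/\ell^2$, the expression is at most $\Psi^*+\mu+O(e_t)$ for large $\ell$.

**Mode 2.** Here $p_t=N\beta(f)/\ell$. By the choice of $C_1$ we have $\|f\|_\infty>1/2$, so $\|\beta(f)\|\ge3/4$. Hence

$$\max_i\beta'(f_i)\le\min\{5\|\beta(f)\|^2,\ \ell^{3/2}\}.$$

The function $\log\beta'$ is $3\ell^{3/4}$-Lipschitz, and $f$ moves by $O(1/\ell)$ per slot. For large $\ell$, therefore, $\beta'$ changes by at most a factor $2$ along one step. Taylor's theorem gives

$$\rho_t\le\min\Big\{\frac h8\|p_t\|^2,\ \frac{NM^2}{w_{\min}\sqrt\ell}\Big\}\le\frac12\Gamma(p_t)$$

for large $\ell$.

**Conclusion.** In both modes,

$$\mathbb E_t[\Psi_t(x_t)+Z(q_{t+1})-Z(q_t)]\le\Psi^*+\mu-\tfrac12\Gamma(p_t)\mathbb 1\{\text{mode 2}\}+O(e_t). \tag{14}$$

Averaging over time gives $\bar\Psi\le\Psi^*+\mu$. Because costs are bounded, it also shows that the long-run average of $\mathbb E[\Gamma(p_t)\mathbb 1\{\text{mode 2}\}]$ is $O(1)$. By (11) and (12), the long-run average of $\mathbb E[f_i-1.05]^+$ is $O(\ell^{-1/2})$. Therefore

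$$\bar Q\le(2.15+o(1))\,\ell\le70\hat\kappa/\sqrt\mu .$$

Now (2) applies, and (14) improves the $O(1)$ bound above to $2\mu$. If $q_t^i>70\hat\kappa w_i/\sqrt\mu$, then $f_i>1.08$, and $\Gamma(p_t)$ is at least a constant times $\sqrt\ell$. The frequency of such slots is $O(\mu\ell^{-1/2})=o(\mu)$. ∎

### D. Proof of Theorem 2: causal policies

In this appendix and the next, assume $\kappa>0$ and use the design pair $(H,\Sigma+\epsilon\,\mathrm{Id})$. Then

$$K^{-1}HK^{-1}=W^{-1},\qquad \mathrm{tr}(\Sigma K^{-1})\ge\kappa .$$

Consider a policy with $\bar\Psi\le\Psi^*+\mu$ and $\bar Q<\infty$. The scale $\ell$ is now a free large parameter.

The function

$$J(z)=\tfrac12z^\top K^{-1}z-U_1(z)=\max_{|y_i|\le w_i}\big(y^\top K^{-1}z-\tfrac12y^\top K^{-1}y\big)$$

is convex, and its gradient $K^{-1}y^1$ is bounded and Lipschitz. Define

$$Z(q)=\lambda^{*\top}q+2\kappa J(q/\ell),\qquad \gamma_t=\nabla Z(q_t+\xi_t),\qquad \lambda^*+p_t=\nabla Z(q_t).$$

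Both prices are within $O(1/\ell)$ of $\lambda^*$, and so are positive for large $\ell$. They differ by $O(\ell^{-2})$.

Convexity gives $Z(q_{t+1})\ge Z(q_t+\xi_t)+\gamma_t^\top(v_t+u_t-\xi_t)$. Hence

$$\Psi_t(x_t)+Z(q_{t+1})-Z(q_t)\ge\big[\mathcal D_t(\gamma_t)-\gamma_t^\top\xi_t\big]+Z(q_t+\xi_t)-Z(q_t).$$

As a function of the price, the bracket has a Lipschitz gradient that vanishes at $\lambda^*$. Replacing $\gamma_t$ by $\lambda^*+p_t$ thus changes it by $O(\ell^{-3})$.

For a causal policy, $q_t$ is independent of $s_t$. Apply (9) at $z=q_t/\ell$, with $r=1$ and $\delta=O(1/\ell)$. The expectation of the right side given $q_t$ is then at least

$$\Psi^*-\tfrac12p_t^\top Hp_t+\frac\kappa{\ell^2}\,\mathrm{tr}\big(\Sigma(K^{-1}-G_{S_1})\big)-o(\ell^{-2}).$$

By (4) and (10), $\mathrm{tr}(\Sigma G_{S_1})\le2\hat\kappa\|z\|_1/(1-\delta)$. By (8) with $\chi(s)=s$,

$$\ell^2p_t^\top Hp_t=4\kappa^2\sum_iw_ig_i^2\le4\kappa^2\sum_iw_if_ig_i\le4\kappa^2\|z\|_1 .$$

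Average over time, and use (2) to discard the terminal term. This gives

$$\mu\ell^2\ge\kappa^2-o(1)-\big(2\kappa\hat\kappa+2\kappa^2+o(1)\big)\,\bar Q/\ell .$$

Choose $\ell=0.6\kappa/\sqrt\mu$, let $\mu\to0$, and then let $\epsilon\to0$. We obtain $\liminf\sqrt\mu\,Q_{\rm on}(\mu)\ge0.096\kappa>\kappa/11$. ∎

### E. Proof of Theorem 2: clairvoyant policies

The queues may now depend on future states. We construct test prices that depend only on the states and whose increments are uniformly small.

**Two auxiliary walks.** Fix $T$. Let $\chi(s)=s/(1+|s|)$ and $a=108\hat\kappa$. Define a forward walk and a backward walk by

$$z_{t+1}=z_t+\frac{\xi_t}\ell-\frac a{\ell^2}K\chi(f_t),\qquad z'_{t-1}=z'_t+\frac{\xi_t}\ell-\frac a{\ell^2}K\chi(f'_t),$$

where $z_1=z'_T=0$, $f_t=W^{-1}z_t$ and $f'_t=W^{-1}z'_t$. The pair $(z_t,z'_t)$ is independent of $s_t$.

Apply Lemma 3 with $\varphi(r)=1+r$ and $\delta=O(1/\ell)$. For $s=|f_i|$, the integral in part (a) is

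$$\frac3{1+s}\int_0^s(s-r)^2(1+r)\,dr=\frac{s^3+s^4/4}{1+s}\ge\frac{s^3}4 .$$

Put $m_t=\sum_iw_i|f_{t,i}|^3$. In part (b) we have $\|B\|=O(1+m_t)$ and $(1+s)^3\le4(1+s^3)$. Therefore

$$\ell^2\,\mathbb E[\Phi(z_{t+1})-\Phi(z_t)\mid z_t]\le-27\hat\kappa\,m_t+\big(\tfrac{27}2\hat\kappa+o(1)\big)(1+m_t).$$

Since $\Phi\ge0=\Phi(0)$, it follows that, uniformly in $T$,

$$\frac1T\sum_{t=1}^T\mathbb E\,m_t\le1+o(1). \tag{15}$$

By time reversal, the backward walk obeys the same bound.

**Test prices.** With $b=\kappa/8$, set

$$p_t=\frac b\ell K^{-1}(z_t+z'_t),\qquad \gamma_t=\lambda^*+p_t+\frac b{\ell^2}K^{-1}\xi_t .$$

The noise cancels in the increments:

$$\gamma_{t+1}-\gamma_t=\frac{ab}{\ell^3}\big(\chi(f'_{t+1})-\chi(f_t)\big),\qquad\text{so}\qquad\|\gamma_{t+1}-\gamma_t\|_\infty\le\frac{2ab}{\ell^3}.$$

On every sample path, $\Psi_t(x_t)\ge\mathcal D_t(\gamma_t)-\gamma_t^\top(q_{t+1}-q_t-u_t)$. Summation by parts and $\|u_t\|\le M$ give

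$$\sum_{t=1}^T\Psi_t(x_t)\ge\sum_{t=1}^T\mathcal D_t(\gamma_t)-\frac{2ab}{\ell^3}\sum_{t=1}^T\mathbf 1^\top q_t-\gamma_T^\top q_{T+1}-M\sum_{t=1}^T\big\|[-\gamma_t]^+\big\|. \tag{16}$$

**Error terms.** By (15), $\mathbb E\|\gamma_T\|^2=O(T^{2/3})$. With (2), the terminal term has expectation $O(T^{5/6})=o(T)$.

Since $\lambda^*>0$, we have $\|[-\gamma]^+\|\le C\|\gamma-\lambda^*\|^3$ for a constant $C$. By (15), the last sum in (16) contributes $O(\ell^{-3})$ per slot in expectation.

**The dual term.** The gradient of $\mathcal D_t$ is Lipschitz and equals $\xi_t$ at $\lambda^*$. Hence

$$\mathcal D_t(\gamma_t)\ge\mathcal D_t(\lambda^*+p_t)+\frac b{\ell^2}\xi_t^\top K^{-1}\xi_t-O\big(\ell^{-2}\|p_t\|+\ell^{-4}\big).$$

The second term has expectation at least $b\kappa/\ell^2$. By independence, the first has expectation $\mathbb E\mathcal D(\lambda^*+p_t)$. For every $\eta>0$ there is $C_\eta$ such that

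$$\mathcal D(\lambda^*+p)\ge\Psi^*-\tfrac12p^\top Hp-\eta\|p\|^2-C_\eta\|p\|^3\quad\text{for all }p .$$

Moreover,

$$p_t^\top Hp_t=\frac{b^2}{\ell^2}\sum_iw_i(f_{t,i}+f'_{t,i})^2 .$$

By (15), the expected time average of this quantity is at most $(4b^2+o(1))/\ell^2$. That of $\|p_t\|^k$ is $O(\ell^{-k})$ for $k=1,2,3$.

**Conclusion.** Take expectations in (16), divide by $T$, and let $T\to\infty$. Since $\eta$ is arbitrary,

$$\mu\ell^2\ge b\kappa-2b^2-o(1)-\frac{2ab\,\bar Q}\ell=\frac{3\kappa^2}{32}-o(1)-\frac{27\kappa\hat\kappa\,\bar Q}\ell .$$

Choose $\ell=\kappa/(6\sqrt\mu)$, let $\mu\to0$, and then let $\epsilon\to0$. This yields

$$\liminf_{\mu\to0}\sqrt\mu\,Q_{\rm off}(\mu)\ge\frac{19\,\kappa}{46656}>\frac\kappa{2500}.\qquad∎$$

## References

[1] T. Chen, Q. Ling and G. B. Giannakis, "Learn-and-adapt stochastic dual gradients for network resource allocation," arXiv:1703.01673.

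[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automat. Control*, 1992.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*, Morgan & Claypool, 2010.

[4] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[5] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

[6] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[7] L. Huang, X. Liu and X. Hao, "The power of online learning in stochastic network optimization," arXiv:1404.1592.

[8] Y. Kanoria, A. Montanari, D. Tse and B. Zhang, "Distributed storage for intermittent energy sources: Control design and performance limits," arXiv:1110.4441.

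[9] Y. Kanoria, "Dynamic spatial matching," arXiv:2105.07329.

[10] Y. Kanoria, "Near-clairvoyant dynamic two-sided matching on the line," arXiv:2611.39087.

[11] M. Ajtai, J. Komlós and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

[12] G. Smirnov and R. Vershynin, "Discrepancy and Fisher information," arXiv:2605.13107.

[13] Y. Khanna, "Stochastic network speed scaling with competitive ratios independent of the network," arXiv:2610.03848.

[14] B. Gustafsson and M. Sakai, "Properties of some balayage operators, with applications to quadrature domains and moving boundary problems," *Nonlinear Anal.*, 1994.

[15] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, 2009.

[16] J.-M. Lasry and P.-L. Lions, "Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints," *Math. Ann.*, 1989.

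[17] T. Ando, "Concavity of certain maps on positive definite matrices and applications to Hadamard products," *Linear Algebra Appl.*, 1979.
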